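\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bg}{{\bf g}}
\newcommand{\be}{{\bf e}}
\newcommand{\ba}{{\bf a}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[when margins disclose a contingency table]
{on the cell counts at which margins \\ disclose a contingency table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

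\begin{abstract}
Suppose that margins are released from a uniformly random contingency table whose
average cell count is at least $1$. For every hierarchical model we find, up to a
polylogarithmic factor, the average count at which the margins stop determining the
table. It is given by an explicit formula in the non-faces of the model. The linear
relaxation has a threshold of its own, and between the two almost every table is
disclosed in full while linear programming reports almost every cell as protected.
For $n$ binary variables the largest ratio of the thresholds is $(5/4)^{n/2}$ up to a
polynomial factor. The first threshold extends to arbitrary graded integer matrices,
where it is the least height of a sublattice of the kernel.
\end{abstract}

\maketitle

\section{Introduction}

A statistical agency that holds a confidential multi-way table will often publish some
of its margins instead. A standard audit of such a release computes, for each cell, the
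least and greatest counts that are consistent with the margins. If these agree then the
cell has been disclosed. Small counts are easier to pin down than large ones, so the
agency faces two questions. How large must the counts be before a given release hides
them? And since the exact bounds are hard to compute even for three-way tables
\cite{DO}, can the audit be done by linear programming, as proposed for instance in
\cite{CDKRM}?

Sullivant \cite{Sul}, using the work of Ho\c{s}ten and Sturmfels \cite{HosStu} on the
integer programming gap, found models on $n$ binary variables for which the linear
bound can be wrong by $2^{n-3}-1$. O'Shea \cite{OSh} showed that the margins in this
construction occupy a slice of small dimension in the set $M(q)$ of all margins with
sample size $q$. He suggested, on computational evidence, that gaps of size at least
$1$ may be rare in general, so that linear programming might detect disclosures in
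typical tables after all. Typical integer programs have been studied for a fixed matrix
as the right hand side tends to infinity \cite{Gom,OPW} and for random matrices
\cite{BDM}, and uniqueness of non-negative real solutions is well understood for random
matrices \cite{DT}. None of this locates the sample size at which a prescribed release
becomes safe. We will answer both questions, up to logarithmic factors, for every
hierarchical model and all average counts of at least $1$.

Consider $d_1\times\cdots\times d_n$ tables, where each $d_k\geq2$. Write
$N=d_1\cdots d_n$ for the number of cells and $\ell=\log(2N)$. A {\em model} is a
simplicial complex $\Delta$ on $[n]$ with $\emptyset\in\Delta$ and $[n]\notin\Delta$,
and $A=A(\Delta)$ is the matrix that computes the margins indexed by its facets. The
{\em integer interval} of a cell $i$ in a table $\bu\in\N^N$ runs from the least to the
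greatest value of $v_i$ over all $\bv\in\N^N$ with $A\bv=A\bu$. We call $\bu$
{\em disclosed} if $\bv=\bu$ is the only such table. Allowing all real $\bv\geq0$
defines the {\em linear interval} and the term {\em linearly disclosed}.

For $S\subseteq[n]$ put
$$
c_S=\prod_{k\in S}(d_k-1),\qquad \gamma_S=\prod_{k\in S}d_k^{\,d_k/(2d_k-2)} .
$$
Let $c(\Delta)=\sum_{S\notin\Delta}c_S$ be the number of degrees of freedom, and let
$\gamma(\Delta)=\prod_{S\notin\Delta}\gamma_S^{\,c_S/c(\Delta)}$. For binary tables
$c(\Delta)$ is the number of non-faces and $\log_2\gamma(\Delta)$ is their average size.
The two thresholds are
$$
\lambda=\frac{N}{c(\Delta)}
\qquad\text{and}\qquad
\theta=\min_{\text{models }\Delta'\supseteq\Delta}\ \frac{\gamma(\Delta')}{\sqrt{c(\Delta')}} .
$$
A {\em random table of mean $\mu$} is a uniformly random $\bu\in\N^N$ with total
$q=\mu N$. This is the law of a sample of size $q$ under the flat prior on the cell
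probabilities. Throughout, $C,C_0,C_1,\ldots$ are absolute constants.

\begin{theorem}\label{thm:main}
Every model has $\lambda\leq\theta$. Let $\bu$ be a random table of mean $\mu\geq1$, let
$i$ be a cell and let $s$ be a positive integer.
\begin{enumerate}
\item The table is linearly disclosed with probability at least
$1-C\sqrt{\mu\ell/\lambda}$.
\item The linear interval of $i$ contains $[u_i-s,u_i+s]$ with probability at least
$1-3s\lambda/\mu$.
\item If $\mu\leq\theta/(C\ell^2)$ then the table is disclosed with probability at least
$1-1/N$.
\item The integer interval of $i$ has length at least $s$ with probability at least
$1-Cs\theta\ell/\mu$.
\end{enumerate}
\end{theorem}

Ignoring powers of $\ell$, there are three ranges. Below $\lambda$ the table is disclosed
and linear programming says so. Above $\theta$ a typical cell is protected and linear
programming again says so. In between, every cell is disclosed and linear programming
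declares almost every cell safe. So the ratio $\theta/\lambda$ decides, model by model,
whether the heuristic can be trusted. The middle range looks the same under O'Shea's
uniform measure on $M(q)$, since distinct disclosed tables have distinct margins and
there are no more margins than tables.

\begin{corollary}\label{cor:margins}
Let $1\leq\mu\leq\theta/(C\ell^2)$ and fix a cell. A fraction at least
$1-1/N-3s\lambda/\mu$ of the margins in $M(q)$ come from exactly one table and have a gap
of at least $s$ in both the lower and the upper bound for that cell.
\end{corollary}

The formula for $\theta$ is an instance of a threshold that exists for any integer matrix
$A$ that is {\em graded}, meaning that its row space contains the all-ones vector $\one$.
For a lattice $L\subseteq\Z^N$ let $|L|_1$ be the sum of the absolute values of the
maximal minors of a basis matrix. Define the {\em height}
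$$
h(A)=\min\bigl\{\,|L|_1^{1/\rank L}\ :\ L\neq0 \text{ a sublattice of }\Z^N\cap\ker A\,\bigr\}.
$$

\begin{theorem}\label{thm:matrix}
Let $A$ be a graded integer matrix with $N$ columns and non-zero kernel, and let $\bu$ be
a random table of mean $\mu\geq1$. The probability that $\bu$ is the only solution of
$A\bv=A\bu$ in $\N^N$ is at most $4h(A)/\mu$. It is at least $1-1/N$ if
$\mu\leq h(A)/(C\ell^2)$.
\end{theorem}

Among binary models the heuristic does worst on a standard release, that of all $r$-way
margins, and the disclosures that it misses there can be exploited efficiently. Let $H$
be the binary entropy function.

\begin{theorem}\label{thm:rway}
Every binary model has $\theta/\lambda\leq(5/4)^{n/2}$. Fix $1/2<\rho<1$, put
$r=\lfloor\rho n\rfloor$, and release all $r$-way margins of a binary table, so that
$c=\sum_{j>r}\binom nj$.
\begin{enumerate}
\item We have $\theta=\Theta(2^r/\sqrt c)$ and
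$\theta/\lambda=2^{(H(\rho)/2+\rho-1)n+O(\log n)}$. This grows exponentially, and it is
$(5/4)^{n/2}n^{O(1)}$ for $\rho=4/5$.
\item If $n$ is large and $1\leq\mu\leq2^r/(n^3\sqrt c)$, then a randomized algorithm
running in time polynomial in $N$ recovers a random table of mean $\mu$ from its margins
with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

The main difficulty is Theorem~\ref{thm:main}(3), which requires a count of the moves of
every degree in an arbitrary model. We obtain it by combining the reverse Minkowski
theorem of Regev and Stephens-Davidowitz \cite{RS} with Maurey's sampling argument
\cite{Pis}. In Section 2 we build the quadratic form that lets these two work together.
In Section 3 we prove Theorems~\ref{thm:main} and~\ref{thm:matrix} through a sequence of
propositions, and in Section 4 we prove Theorem~\ref{thm:rway}. We end with what remains
open.

\section{A Quadratic Form For The Lattice Of Moves}

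Let $A$ be graded, let $V=\ker A\neq0$, and let $K=\Z^N\cap V$ be the lattice of
{\em moves}. For a sublattice $L$ of rank $m$ and a set $B$ of $m$ cells, let $p_B(L)$ be
the absolute value of the minor in the rows $B$ of an $N\times m$ basis matrix. Then
$|L|_1=\sum_Bp_B(L)$, and the covolume of $L$ is $\det L=(\sum_Bp_B(L)^2)^{1/2}$. Since
$\binom Nm\leq(eN/m)^m$, Cauchy--Schwarz gives
\begin{equation}\label{eq:height}
|L|_1^{1/m}\leq\sqrt{eN/m}\,(\det L)^{1/m}.
\end{equation}

For contingency tables $\R^N=\R^{d_1}\otimes\cdots\otimes\R^{d_n}$ is the orthogonal sum
of the spaces
$$
V_S=\bigotimes_{k\in S}\one^\perp\otimes\bigotimes_{k\notin S}\R\one,
\qquad \dim V_S=c_S .
$$
For a family $W$ of subsets of $[n]$ put $V_W=\bigoplus_{S\in W}V_S$ and
$K_W=\Z^N\cap V_W$. The rows of $A(\Delta)$ that belong to a facet $F$ span
$\bigoplus_{S\subseteq F}V_S$. Hence the lattice of moves $K(\Delta)$ is $K_W$ for $W$
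the family of non-faces (compare \cite[Theorem 2.6]{HosSul}).

The group $G$ that permutes the levels of each variable is transitive on cells, and the
$V_S$ are pairwise non-isomorphic irreducible representations of $G$. So the $V_W$ are
the only $G$-invariant subspaces. The orthogonal projection $P$ onto $V$ has constant
diagonal and trace $c(\Delta)$, whence
\begin{equation}\label{eq:P}
P_{ii}=\sum_jP_{ij}^2=1/\lambda,\qquad |P_{ij}|\leq1/\lambda .
\end{equation}

\begin{lemma}\label{lem:det}
Every model satisfies $(\det K(\Delta))^{1/c(\Delta)}=\gamma(\Delta)/\sqrt N$.
Consequently $h(A(\Delta))\leq\sqrt e\,\theta$ and $\lambda\leq\theta$.
\end{lemma}

\begin{proof}
Give $\Z^{d_k}$ the basis $\be_1,\be_2-\be_1,\ldots,\be_{d_k}-\be_1$ and give $\Z^N$ the
tensor product basis. This basis falls into blocks, the block of $S$ consisting of the
$c_S$ vectors that have a difference in exactly the positions $k\in S$. The block of $S$
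lies in $\bigoplus_{S'\supseteq S}V_{S'}$. By counting dimensions, the blocks of the
non-faces form a basis of $K(\Delta)$.

Orthogonalize these blocks against one another in order of decreasing $|S|$. This
replaces the block of $S$ by its component in $V_S$, that is, it replaces $\be_1$ by
$\one/d_k$ in each position $k\notin S$. The vectors $\be_j-\be_1$ in $\R^{d}$ span a
lattice of covolume $\sqrt d$. So the block contributes
$$
\Bigl(\prod_{k\in S}d_k^{1/(2d_k-2)}\prod_{k\notin S}d_k^{-1/2}\Bigr)^{c_S}
=(\gamma_S/\sqrt N)^{c_S},
$$
which proves the formula.

Now let $\Delta'\supseteq\Delta$ attain $\theta$, and put $L=K(\Delta')\subseteq K(\Delta)$
and $m=c(\Delta')$. Then $\theta=\sqrt{N/m}\,(\det L)^{1/m}$, and \eqref{eq:height} gives
the bound on $h$. The principal minor on $B$ of the orthogonal projection onto $\R L$ is
$p_B(L)^2/(\det L)^2$. By \eqref{eq:P} and Hadamard's inequality it is at most $(m/N)^m$.
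Some $p_B(L)$ is at least $1$, so $\theta\geq N/m\geq\lambda$.
\end{proof}

\begin{example}
Sullivant's model $\Delta_n$ \cite{Sul} has $2^{n-2}$ non-faces, so $\lambda=4$. One of
them is $\{1,n-1,n\}$. Taking for $\Delta'$ the model with this as its only minimal
non-face gives $\theta\leq8$. Thus, despite its exponential worst case gap, $\Delta_n$
has no middle range to speak of, which agrees with the findings of \cite{OSh}. On the
other hand, for all $(n-1)$-way margins of a $3\times\cdots\times3$ table the only
non-face is $[n]$. Here $\lambda=(3/2)^n$ and
$\theta=(3^{3/4}/\sqrt2)^n=(1.61\ldots)^n$.
\end{example}

Let $Q$ be a positive semidefinite quadratic form on $\R^N$, and let $\det_QL$ be the
square root of the Gram determinant under $Q$ of a basis of $L$. Call $Q$
{\em admissible} if $\det_QL\geq1$ for every non-zero sublattice $L\subseteq K$. We say
that $K$ is {\em $\tau$-spread} if some admissible $Q$ has $Q(\be_i)\leq\tau^{-2}$ for
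every cell $i$. The aim of this section is to show that $\tau$ can be taken almost as
large as $\theta$, or in general as $h(A)$.

We use the {\em canonical filtration} of Stuhler and Grayson \cite{Stu,Gra}, which is
reviewed in \cite[\S2]{RS}. Fix any inner product on $\R^N$ and use it to measure
covolumes. Plot the points $(\rank L,\log\det L)$ for all sublattices $L\subseteq K$,
with $\det 0=1$, and take their lower convex hull. Each vertex comes from exactly one
sublattice. These sublattices are primitive in $K$ and form a chain
$0=L_0\subset L_1\subset\cdots\subset L_t=K$. Put
$$
m_j=\rank L_j,\qquad \delta_j=(\det L_j/\det L_{j-1})^{1/(m_j-m_{j-1})},
$$
and let $\pi_j$ be the orthogonal projection onto $\R L_j\cap L_{j-1}^\perp$. Then
$\delta_1<\cdots<\delta_t$, and every sublattice $M$ of $\pi_j(L_j)$ has
$\det M\geq\delta_j^{\rank M}$. Rescaling along this chain, and the use of convex duality
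further below, follow ideas in \cite{DR,RS}.

\begin{lemma}\label{lem:form}
The form $Q(\bx)=\sum_j\delta_j^{-2}\|\pi_j\bx\|^2$ is admissible. If
$(\det L_j)^{1/m_j}\geq\beta\sqrt{m_j}$ for all $j\geq1$, then the sum of $Q$ over an
orthonormal basis of $\R^N$ is at most $2\ell/\beta^2$.
\end{lemma}

\begin{proof}
Given $L\subseteq K$, choose a basis of $L$ in blocks, the first $j$ blocks forming a
basis of $L\cap L_j$. The map $\pi_j$ sends the $j$-th block to a basis of a sublattice
of $\pi_j(L_j)$, and it kills the earlier blocks. So orthogonalizing the $j$-th block
against the earlier ones with respect to $Q$ does not change its image under $\pi_j$. As
$Q(\bx)\geq\delta_j^{-2}\|\pi_j\bx\|^2$, each orthogonalized block has Gram determinant
at least $1$ under $Q$. Hence $\det_QL\geq1$.

The $\delta_j$ increase, so $\delta_j\geq(\det L_j)^{1/m_j}\geq\beta\sqrt{m_j}$. The sum
in question is therefore
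\[
\sum_j\frac{m_j-m_{j-1}}{\delta_j^2}\leq\frac1{\beta^2}\sum_j\frac{m_j-m_{j-1}}{m_j}
\leq\frac{1+\log N}{\beta^2}\leq\frac{2\ell}{\beta^2}.\qedhere
\]
\end{proof}

The next lemma is the reason that only larger models, and no other sublattices, appear
in the definition of $\theta$. Its proof is a compression in one variable at a time.

\begin{lemma}\label{lem:filtration}
For the standard inner product, every non-zero member of the canonical filtration of
$K(\Delta)$ is $K(\Delta')$ for some model $\Delta'\supseteq\Delta$.
\end{lemma}

\begin{proof}
A member of the filtration is, for some real $\sigma$, the unique minimizer of
$f(L)=\log\det L-\sigma\rank L$. It is therefore $G$-invariant and, being primitive, it
equals $K_W$ for a family $W$ of non-faces. We must show that $W$ is closed under adding
an element $k$. Put $d=d_k$ and
$$
W^0=\{S\not\ni k: S\in W\},\qquad W^1=\{S\not\ni k: S\cup\{k\}\in W\},
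$$
and suppose that $Y=W^0\setminus W^1$ is non-empty. We compare $W$ with the two families
of non-faces
$$
W^-=W\setminus Y,\qquad W^+=W^-\cup\{S\cup\{k\}:S\in Y\}.
$$

Let primes denote spaces and lattices for the variables other than $k$. Put
$y=\dim V'_Y$, let $\Lambda$ be the orthogonal projection of $K'_{W^0\cup W^1}$ onto
$V'_Y$, and put $\alpha=d^{y/2}\det\Lambda$. The $d$ slices in direction $k$ of an element
of $K_W$ lie in $K'_{W^0\cup W^1}$. They all have the same component in $V'_Y$, because
$Y\cap W^1=\emptyset$. So the projection of $K_W$ onto $V_Y$, whose kernel is $K_{W^-}$,
is a full rank sublattice of $\one\otimes\Lambda$. This gives
$$
\det K_W\geq\alpha\det K_{W^-}.
$$
Next, $K_{W^+}$ contains $(\Z^d\cap\one^\perp)\otimes K'_{W^0\cup W^1}$. So its projection
onto $\one^\perp\otimes V'_Y$, whose kernel is again $K_{W^-}$, contains
$(\Z^d\cap\one^\perp)\otimes\Lambda$. This gives
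$$
\det K_{W^+}\leq d^{y/2}(\det\Lambda)^{d-1}\det K_{W^-}\leq\alpha^{d-1}\det K_{W^-}.
$$
With $a=\log\alpha-\sigma y$ these inequalities say that
$$
f(K_W)\geq f(K_{W^-})+a,\qquad f(K_{W^+})\leq f(K_{W^-})+(d-1)a .
$$
Since $f(K_W)<f(K_{W^-})$, the first forces $a<0$. Then the second gives
$f(K_{W^+})\leq f(K_W)$, contradicting uniqueness.
\end{proof}

\begin{proposition}\label{pro:spread}
For every model, $K(\Delta)$ is $(\theta/\sqrt{2\ell})$-spread. For every graded matrix
$A$, the lattice $K$ is $(h(A)/\sqrt{12\ell})$-spread.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:det} and~\ref{lem:filtration}, we may apply Lemma~\ref{lem:form} to
$K(\Delta)$ with the standard inner product and $\beta=\theta/\sqrt N$. The resulting
form is $G$-invariant, so its $N$ values $Q(\be_i)$ are equal. Each is at most
$2\ell/\theta^2$.

For a general matrix, duality takes the place of symmetry. Put $h=h(A)$. The admissible
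forms make up a convex set, because the $m$-th root of the determinant is concave on
positive semidefinite $m\times m$ matrices. Suppose that none of them has
$Q(\be_i)<12\ell/h^2$ for all $i$. Then a separating hyperplane provides weights
$w_i\geq0$ with sum $1$ such that $\sum_iw_iQ(\be_i)\geq12\ell/h^2$ for every admissible
$Q$.

Put $\omega_i=w_i/2+1/(2N)$ and use the inner product $\sum_ix_iy_i/\omega_i$, for which
the vectors $\sqrt{\omega_i}\,\be_i$ are orthonormal. Write $\det_\omega$ for its
covolume. For $L\subseteq K$ of rank $m$, Cauchy--Schwarz and Cauchy--Binet give
$$
h^{2m}\leq|L|_1^2\leq
\Bigl(\sum_B\frac{p_B(L)^2}{\prod_{i\in B}\omega_i}\Bigr)
\Bigl(\sum_B\prod_{i\in B}\omega_i\Bigr)
\leq\frac{(\det_\omega L)^2}{m!}.
$$
As $m!\geq(m/e)^m$, Lemma~\ref{lem:form} applies with $\beta=h/\sqrt e$. It yields an
admissible $Q$ with
$\sum_iw_iQ(\be_i)\leq2\sum_i\omega_iQ(\be_i)\leq4e\ell/h^2<12\ell/h^2$, a contradiction.
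\end{proof}

\section{The Two Thresholds Via Counting Moves}

It is easier to work with independent cells. A {\em geometric table of scale $\nu>0$} is
a table $\bx$ whose entries are independent with $\Pr(x_i\geq j)=e^{-j/\nu}$ for
$j\in\N$. We write $|\bx|$ for the total. A set of tables is {\em increasing} if it is
closed under raising entries and {\em decreasing} if it is closed under lowering them.
If $A\bv=A\bu$ and $\bu'\geq\bu$, then $\bv+\bu'-\bu$ has the same margins as $\bu'$. So
being disclosed, being linearly disclosed, and having an integer interval of length less
than $s$ at a given cell are all decreasing properties.

\begin{lemma}\label{lem:transfer}
Let $\bu$ be a random table of mean $\mu\geq1$ and $\bx$ a geometric table of scale
$\nu$. Then $\Pr(\bu\in E)\leq2\Pr(\bx\in E)$ if $E$ is increasing and $\nu=12\mu$, and
also if $E$ is decreasing and $\nu=\mu/2$.
\end{lemma}

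\begin{proof}
Adding $1$ to cell $i$ with probability $(u_i+1)/(q+N)$ turns a uniform table of total
$q$ into a uniform table of total $q+1$. So the probability of a monotone set is monotone
in $q$. Given its total, $\bx$ is uniform. It therefore suffices to show that
$\Pr(|\bx|\geq q)\geq1/2$ in the first case and $\Pr(|\bx|\leq q)\geq1/2$ in the second.
In the first, $\Pr(x_i<2\mu)\leq3\mu/\nu=1/4$, so by Markov's inequality at least half of
the entries reach $2\mu$ with probability at least $1/2$. In the second,
$\E|\bx|\leq N\nu=q/2$.
\end{proof}

We can now deduce the first two theorems from estimates whose proofs fill the rest of
the section.

\vspace{.3cm}

\noindent{\bf Proof of Theorems~\ref{thm:main} and~\ref{thm:matrix}}:
Let $\bx$ be a geometric table of scale $\nu$.

{\bf Claim:} {\em For any graded matrix, $\bx$ is disclosed with probability at most
$h(A)/\nu$. If $K$ is $\tau$-spread and $\nu\leq\tau/(C_2\ell^{3/2})$, then $\bx$ is
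disclosed with probability at least $1-1/(2N)$.}

These are Propositions~\ref{pro:many} and~\ref{pro:unique}. The first statement and
Lemma~\ref{lem:transfer} give the bound $4h(A)/\mu$ of Theorem~\ref{thm:matrix}. The
second statement, Lemma~\ref{lem:transfer} and Proposition~\ref{pro:spread} give the rest
of that theorem and also Theorem~\ref{thm:main}(3). Parts (4) and (1) follow by
Lemma~\ref{lem:transfer} from Propositions~\ref{pro:cell} and~\ref{pro:LPlow}. Part (2)
is Proposition~\ref{pro:LPhigh}, and $\lambda\leq\theta$ was shown in
Lemma~\ref{lem:det}. \hfill$\square$

\vspace{.3cm}

Two comments are in order. First, sublattices of large rank cannot be left out of the
definition of $h(A)$. For all $r$-way margins of a binary table every non-zero move has
at least $2^{r+1}$ non-zero entries, and yet disclosure ends near $2^r/\sqrt c$. It is
ended by the sheer number of long moves, each of which is very unlikely to be applicable.

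Second, at least one factor of $\ell$ is needed in Theorem~\ref{thm:main}(3). A binary
model with a single minimal non-face, of size $g=\lfloor n/2\rfloor$, has
$\lambda=\theta=2^g$. It has $2^{n-g}$ checkerboard moves with disjoint supports, each
applicable to $\bx$ with probability $\exp(-2^{g-1}/\nu)$. One of them is likely to apply
once $\nu$ is a large multiple of $\theta/n$.

The count of moves rests on the following theorem, which was conjectured by Dadush (see
\cite{DR}). A recent approach to it can be found in \cite{LRR}.

\begin{theorem}[{\cite[Theorem 1.2]{RS}}]\label{thm:RS}
Let $\Lambda$ be a Euclidean lattice of rank $m$ all of whose sublattices have covolume
at least $1$. Then $\sum_{\bg\in\Lambda}\exp(-C_0\log^2(2m)\|\bg\|^2)\leq3/2$.
\end{theorem}

By Poisson summation the sum does not increase when $\Lambda$ is translated. So every
ball of radius $R$ contains at most $\frac32\exp(C_0R^2\log^2(2m))$ points of $\Lambda$.
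This exponent is quadratic in the radius, whereas the probability that a move applies
has an exponent that is only linear in its degree. Maurey's argument repairs the
mismatch.

\begin{proposition}\label{pro:count}
Let $K$ be $\tau$-spread. Then every non-zero move has $\|\bg\|_1\geq\tau$, and for each
integer $j\geq1$ there are at most $\exp(C_1j\ell^{3/2})$ moves with
$\|\bg\|_1\leq j\tau$.
\end{proposition}

\begin{proof}
Let $Q$ be admissible with all $Q(\be_i)\leq\tau^{-2}$. For a non-zero move $\bg$ we have
$1\leq Q(\bg)^{1/2}\leq\|\bg\|_1/\tau$.

The form $Q$ is positive definite on $V$, and Theorem~\ref{thm:RS} applies to $K$ with
this form. Hence for any $\by\in\R^N$ at most $\frac32\exp(C_0\ell^2R^2)$ moves satisfy
$Q(\bg-\by)\leq R^2$. Indeed, replacing $\by$ by its $Q$-orthogonal projection onto $V$
can only bring it closer to each move.

A vector with $\|\bg\|_1\leq j\tau$ is the expectation of a random vector with values
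among the $2N$ points $\pm j\tau\be_i$, and $Q\leq j^2$ at each of these points. The
average $\by$ of $k$ independent copies satisfies $\E\,Q(\bg-\by)\leq j^2/k$. So $\bg$ is
within $Q$-distance $j/\sqrt k$ of one of at most $(2N)^k$ possible averages. The number
of such moves is therefore at most $\frac32\exp(k\ell+C_0\ell^2j^2/k)$. Take
$k=\lceil j\sqrt\ell\,\rceil$.
\end{proof}

\begin{proposition}\label{pro:unique}
Let $K$ be $\tau$-spread and $\nu\leq\tau/(C_2\ell^{3/2})$, where $C_2=4C_1+6$. Then a
geometric table of scale $\nu$ is disclosed with probability at least $1-1/(2N)$.
\end{proposition}

\begin{proof}
If $\bx$ is not disclosed then $\bx\geq\bg^-$ for some non-zero move $\bg$, where $\bg^-$
is the negative part. Since $A$ is graded, this event has probability
$\exp(-\|\bg\|_1/2\nu)$. Group the moves according to $j\tau\leq\|\bg\|_1<(j+1)\tau$. By
Proposition~\ref{pro:count} the total probability is at most
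\[
\sum_{j\geq1}\exp\Bigl(2C_1j\ell^{3/2}-\frac{j\tau}{2\nu}\Bigr)
\leq\sum_{j\geq1}e^{-3j\ell}\leq\frac1{2N}.\qedhere
\]
\end{proof}

In the other direction we use the finite groups of Gomory's relaxation \cite{Gom} to show
that there are too few margins to go around.

\begin{proposition}\label{pro:many}
A geometric table of scale $\nu$ is disclosed with probability at most $h(A)/\nu$.
\end{proposition}

\begin{proof}
Let $L$, of rank $m$, attain $h=h(A)$. For each table $\bu$ choose a vertex $\by$ of the
polytope $(\bu+\R L)\cap\R^N_{\geq0}$, and a set $B$ with $p_B(L)\neq0$ on which $\by$
vanishes. The restriction $L_B$ of $L$ to these coordinates has index $p_B(L)$ in $\Z^B$.
Label $\bu$ by the triple consisting of $B$, the vector $\lfloor\by\rfloor$, and the
class of $\bu_B$ in $\Z^B/L_B$.

Suppose that $\bu$ and $\bu'$ have the same label, and choose $\bg\in L$ with
$\bu_B-\bu'_B=\bg_B$. Then $(\bu-\by)-(\bu'-\by')-\bg$ lies in $\R L$ and vanishes on
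$B$, so it is zero. Thus $\by-\by'$ is integral. Since
$\lfloor\by\rfloor=\lfloor\by'\rfloor$ we get $\by=\by'$, and so $\bu-\bu'=\bg$. In
particular, distinct disclosed tables have distinct labels.

Put $z=e^{-1/\nu}$. The table $\bu$ has probability $(1-z)^Nz^{|\bu|}$, and $|\bu|=|\by|$
is at least the total of $\lfloor\by\rfloor$, which is a non-negative integer vector
supported off $B$. Summing over labels, the disclosed tables have probability at most
$$
(1-z)^N\sum_Bp_B(L)(1-z)^{-(N-m)}=\bigl((1-z)h\bigr)^m\leq(h/\nu)^m .
$$
This proves the bound if $h\leq\nu$, and otherwise there is nothing to prove.
\end{proof}

From now on $A=A(\Delta)$. To pass from the whole table to a single cell we combine
independent copies, in the manner of Bollob\'as and Thomason \cite{BT}.

\begin{proposition}\label{pro:cell}
In a geometric table of scale $\nu$, the integer interval of a given cell has length less
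than $s$ with probability at most $7s\theta\ell/\nu$.
\end{proposition}

\begin{proof}
Call this probability $\epsilon>0$. By symmetry it is the same for every cell. Say that a
cell is {\em pinned} if its integer interval is a point. A cell whose interval in $\bx$
is shorter than $s$ is pinned in $\lfloor\bx/s\rfloor$, since $s\bg$ applies to $\bx$
whenever the move $\bg$ applies to $\lfloor\bx/s\rfloor$. The table $\lfloor\bx/s\rfloor$
is geometric of scale $\nu/s$.

Take $k=\lceil\ell/\epsilon\rceil\leq2\ell/\epsilon$ independent copies of this table.
Their entrywise minimum is geometric of scale $\nu/(sk)$, and a cell that is pinned in
any copy is pinned in the minimum. So the minimum is disclosed with probability at least
$1-N(1-\epsilon)^k\geq1/2$. Proposition~\ref{pro:many} and Lemma~\ref{lem:det} give
$1/2\leq\sqrt e\,\theta sk/\nu$, and hence $\epsilon\leq4\sqrt e\,s\theta\ell/\nu$.
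\end{proof}

It remains to treat the linear relaxation. The next proof is the argument behind
Talagrand's sampling theorem for subspaces of $L_1$ \cite{Tal}; see also \cite{CP}.

\begin{proposition}\label{pro:LPlow}
A geometric table of scale $\nu\geq1$ fails to be linearly disclosed with probability at
most $C_3\sqrt{\nu\ell/\lambda}$.
\end{proposition}

\begin{proof}
Let $\xi_i$ be the indicator of $x_i=0$. Its mean is $p=1-e^{-1/\nu}\geq1/(2\nu)$. Put
$$
F=\sup_{\bg\in V,\ \|\bg\|_1\leq1}\ \sum_i(p-\xi_i)g_i^-\ \geq0 .
$$
If $\bx$ is not linearly disclosed, then some $\bg\in V$ with $\|\bg\|_1=1$ is
non-negative on the empty cells. As $\sum_ig_i^-=1/2$, we then have $F\geq p/2$.

Let the $\epsilon_i$ be independent random signs. Symmetrization and contraction
\cite[\S11.3]{BLM}, followed by $\bg=P\bg$, give
$$
\E F\leq2\,\E\sup_\bg\sum_j\epsilon_j\xi_jg_j
\leq2\,\E\max_i\Bigl|\sum_jP_{ij}\epsilon_j\xi_j\Bigr| .
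$$
By \eqref{eq:P} each inner sum has variance $p/\lambda$ and terms bounded by $1/\lambda$.
Bernstein's inequality gives $\E F=O(\sqrt{p\ell/\lambda}+\ell/\lambda)$. By Markov's
inequality $\Pr(F\geq p/2)=O(\sqrt{\nu\ell/\lambda}+\nu\ell/\lambda)$. The second term
can be dropped because a probability is at most $1$.
\end{proof}

\begin{proposition}\label{pro:LPhigh}
Let $\bu$ be any table and $Z=\{j:u_j<2s\}$. For all but at most $\frac43\lambda|Z|$
cells $i$, the linear interval of $i$ contains $[u_i-s,u_i+s]$. In a random table of mean
$\mu$ a given cell is an exception with probability at most $3s\lambda/\mu$.
\end{proposition}

\begin{proof}
Let $P'$ be the orthogonal projection onto the vectors in $V$ that vanish on $Z$. Then
$P-P'$ is an orthogonal projection of rank at most $|Z|$. So $P'_{jj}\leq1/\lambda$ for
every $j$, and $P'_{ii}\geq1/(4\lambda)$ for all but at most $\frac43\lambda|Z|$ cells
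$i$. For such a cell put $\bg=sP'\be_i/P'_{ii}$. This vector lies in $V$, vanishes on
$Z$, has $g_i=s$, and satisfies $|g_j|\leq s(P'_{jj}/P'_{ii})^{1/2}\leq2s$. Hence
$\bu\pm\bg\geq0$.

In a random table $\Pr(u_j=k)$ is non-increasing in $k$, and
$\Pr(u_j=0)=(N-1)/(q+N-1)\leq1/\mu$. So $\E|Z|\leq2sN/\mu$, and the last statement follows
by symmetry among the cells.
\end{proof}

\section{Recovering A Table From Its $r$-Way Margins}

In this section all variables are binary, and implied constants may depend on $\rho$.

\vspace{.3cm}

\noindent{\bf Proof of Theorem~\ref{thm:rway}}:
For any binary model, the inequality of the arithmetic and geometric means gives
$$
\Bigl(\frac\theta\lambda\Bigr)^2\leq\frac{c(\Delta)\gamma(\Delta)^2}{4^n}
\leq\sum_{S\notin\Delta}4^{|S|-n}\leq\Bigl(\frac54\Bigr)^n .
$$
Now let $\Delta$ consist of the sets of size at most $r$. Every $\Delta'\supseteq\Delta$
has $\gamma(\Delta')\geq2^{r+1}$ and $c(\Delta')\leq c$, so $\theta\geq2^{r+1}/\sqrt c$.
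For $j>r$ we have $\binom n{j+1}/\binom nj\leq(1-\rho)/\rho<1$. So the average non-face
of $\Delta$ has size $r+O(1)$, and $\theta=O(2^r/\sqrt c)$. Since
$c=2^{H(\rho)n+O(\log n)}$, the formula for $\theta/\lambda$ follows. The function
$H(\rho)/2+\rho-1$ is strictly concave, vanishes at $1/2$ and at $1$, and equals
$\frac12\log_2\frac54$ at $4/5$. This proves (1).

For (2), index the cells by $\{0,1\}^n$ and let $\chi_S(i)=(-1)^{\sum_{k\in S}i_k}$. This
vector spans $V_S$. Proposition~\ref{pro:estimate} below estimates every
$\langle\chi_S,\bu\rangle$ with $|S|>r$ with an error less than $2^r$. Those with
$|S|\leq r$ are known from the margins. The sum
$\sum_{S'\subseteq S}\langle\chi_{S'},\bu\rangle$ is $2^{|S|}$ times an entry of the
$S$-margin of $\bu$. So the values at the proper subsets of $S$ determine
$\langle\chi_S,\bu\rangle$ modulo $2^{|S|}\geq2^{r+1}$, and the estimate then determines
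it exactly. Proceeding in order of increasing $|S|$ recovers all of these values, and
hence $\bu$. \hfill$\square$

\vspace{.3cm}

The rounding just used is Babai's nearest plane method \cite{Bab}. The estimates come
from the fact that counts cannot be negative, which makes the nearly empty cells far more
informative than the others. We home in on those cells in stages, using a fresh batch of
cells at each stage as in the golfing scheme of Gross \cite{Gro}.

\begin{proposition}\label{pro:estimate}
Under the hypotheses of Theorem~\ref{thm:rway}(2), one can compute from $A\bu$, in
randomized time polynomial in $N$, a vector $\by$ such that with probability at least
$1-1/N$ we have $|\langle\chi_S,\by-\bu\rangle|<2^r$ whenever $|S|>r$.
\end{proposition}

\begin{proof}
We first replace $\bu$ by a table $\bx$ of independent entries with
$\Pr(x_i=k)=(1-z)z^k$, where $z=\mu/(1+\mu)$. These entries have mean $\mu$.

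{\em Parameters.} Let $T$ be the least power of $2$ that is at least $2^r/(n^3\sqrt c)$,
so that $\mu\leq T$. Let $J$ be the largest integer with $2^J\leq\lambda/n^3$, and put
$t_j=2^{-j}T$. Both $\lambda$ and $2^r/(\lambda\sqrt c)$ grow exponentially. So for large
$n$ we have $1\leq J<n$ and
\begin{equation}\label{eq:t}
1\leq n^3T/\lambda\leq t_J<2n^3T/\lambda .
\end{equation}

{\em The batches.} Assign the cells independently and uniformly to $n$ batches, numbered
from $0$. Let $D_j$ be the coordinate projection onto batch $j$, and let $G_j$ be the
operator $PD_jP$ on $V$. It is a sum of independent positive semidefinite operators of
norm at most $1/\lambda$, and its mean is $1/n$ times the identity. By the matrix
Chernoff bound \cite[Theorem 1.1]{Tro}, every eigenvalue of every $G_j$ is at least
$1/(2n)$, except with probability $nc\,e^{-\lambda/8n}$. Fix batches with this property
and put $R_j=G_j^{-1}PD_j$. This map takes values in $V$, fixes $V$ pointwise, and reads
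only the cells of batch $j$. For $\bv\in V$ the vector $\ba=R_j^{\top}\bv=D_jG_j^{-1}\bv$
satisfies
\begin{equation}\label{eq:a}
\|\ba\|_2^2=\langle\bv,G_j^{-1}\bv\rangle\leq2n\|\bv\|_2^2,\qquad
\|\ba\|_\infty\leq2n\|\bv\|_2/\sqrt\lambda ,
\end{equation}
where the second bound uses $\|P\be_i\|_2=\lambda^{-1/2}$.

{\em The iteration.} Let $\phi_0(y)=y$, and for $j\geq1$ let $\phi_j(y)$ be the point of
$[-t_j,t_j]$ nearest to $y$. Put $\psi_j(y)=(1+\mu)\phi_j(y)-\mu\phi_j(y+1)$. For any
real $\eta$ the following sum telescopes:
\begin{equation}\label{eq:unbiased}
\E\,\psi_j(x_i+\eta)=\sum_{k\geq0}\bigl(z^k\phi_j(k+\eta)-z^{k+1}\phi_j(k+1+\eta)\bigr)
=\phi_j(\eta).
\end{equation}
The margins determine $\by^0=\bx-P\bx$. Applying $\psi_j$ entrywise, compute
$$
\by^{j+1}=\by^j-R_j\psi_j(\by^j)\qquad(0\leq j\leq J)
$$
and output $\by^{J+1}$. There are at most $n$ rounds, each with a rational matrix of
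polynomial bit size, so this takes polynomial time in exact arithmetic.

{\em The errors.} The error $\eta^j=\by^j-\bx$ lies in $V$. Therefore
$$
\eta^{j+1}=-R_j\xi^j,\qquad\text{where}\quad \xi^j=\psi_j(\bx+\eta^j)-\eta^j .
$$
Since $\xi^0=\bx-\mu\one$, induction shows that for $j\geq1$ the error $\eta^j$ depends
only on the entries of $\bx$ in the batches before $j$. Condition on these entries, and
suppose that $\|\eta^j\|_\infty\leq t_j$. The $\xi^j_i$ in batch $j$ are then independent,
and they have mean zero by \eqref{eq:unbiased}. Moreover
$$
\xi^j_i=\bigl[\phi_j(x_i+\eta^j_i)-\eta^j_i\bigr]
-\mu\bigl[\phi_j(x_i+\eta^j_i+1)-\phi_j(x_i+\eta^j_i)\bigr].
$$
The first bracket lies between $0$ and $\min(x_i,2t_j)$. The second lies in $[0,1]$ and
vanishes unless $x_i<2t_j$, an event of probability at most $3t_j/\mu$. Hence
$|\xi^j_i|\leq T$ and $\E(\xi^j_i)^2\leq5Tt_j$. It follows that
$$
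\E|\xi^j_i|^k\leq k!\,C_4^k\,T^{k-1}t_j\qquad(k\geq2).
$$
This moment bound also holds for $j=0$, with no hypothesis on $\eta^0$, because
$\xi^0_i=x_i-\mu$ and $1\leq\mu\leq t_0=T$.

Fix $\bv\in V$. By Bernstein's inequality \cite[Theorem 2.10]{BLM}, \eqref{eq:a} and
\eqref{eq:t}, with conditional probability at least $1-N^{-6}$ we have
$$
|\langle\bv,\eta^{j+1}\rangle|
=O\bigl(\|\ba\|_2\sqrt{nTt_j}+\|\ba\|_\infty nT\bigr)
=O\bigl(n\sqrt{Tt_j}\,\|\bv\|_2\bigr).
$$
For $j<J$ we take $\bv=P\be_i$ for each cell $i$. By \eqref{eq:t} this gives
$\|\eta^{j+1}\|_\infty=O(t_j/\sqrt n)\leq t_{j+1}$, which is the hypothesis for the next
round. For $j=J$ we take $\bv=\chi_S$ for each $S$ with $|S|>r$. This gives
$$
|\langle\chi_S,\eta^{J+1}\rangle|=O\bigl(n^{5/2}T\sqrt{N/\lambda}\,\bigr)
=O\bigl(2^r/\sqrt n\,\bigr).
$$
So for large $n$ the algorithm fails on $\bx$ with probability $O(nN^{-5})$.

{\em Fixing the total.} The table $\bu$ is $\bx$ conditioned on $|\bx|=q$, and
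$$
\Pr(|\bx|=q)=\frac N{N+q}\binom{N+q}qz^q(1-z)^N\geq\frac N{(N+q)(N+q+1)},
$$
because $q$ is the mode of the binomial distribution with parameters $N+q$ and $z$. As
$q\leq N^2$, the algorithm fails on $\bu$ with probability $O(nN^{-2})\leq1/N$.
\end{proof}

\section{Closing Remarks}

The proof of Theorem~\ref{thm:main}(3) uses only those $\Delta'$ that occur in the
canonical filtration, and part (4) remains true when $\theta$ is increased. So the
theorem also holds with the minimum restricted to these models. By
Lemmas~\ref{lem:det} and~\ref{lem:filtration} they can be found by minimizing
$\sum_{S\in W}c_S(\log\gamma_S-\sigma)$ over upward closed families $W$ of non-faces as
$\sigma$ varies. This is a minimum cut problem, and it involves the model but not the
data.

Our results have two limitations. They concern the uniform distribution on tables,
although by monotonicity the geometric estimates carry over to any random table that lies
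stochastically between two geometric tables of comparable scales. They also do not locate
the threshold when it lies among sparse tables, with $\mu<1$. For a model with bounded
$\theta$ they say only that a typical cell is protected once $\mu$ is a large multiple of
$\log N$.

\begin{question}
\textup{(1)} Can $\ell^2$ be replaced by $\ell$ in Theorem~\ref{thm:main}\textup{(3)} and
Theorem~\ref{thm:matrix}? \textup{(2)} Is there a polynomial time algorithm that, for
every model, recovers a random table from its margins whenever
$1\leq\mu\leq\theta/\ell^{O(1)}$?
\end{question}

A negative answer to (2) would mean that some releases are protected by the cost of
computation alone. By Theorem~\ref{thm:rway}, the $\lfloor\rho n\rfloor$-way margins of a
binary table with $\rho>1/2$ are not among them.

\end{document}
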